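# Limits of Induction for Explicit Common Knowledge

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the justification logic $\mathsf{LP}^{\mathsf C}_h$ of Bucheli, Kuznets, and Studer, a common knowledge term is a finite substitute for an infinite list of evidence, with one item for each level of mutual knowledge. We determine when such a term must exist. We consider $h\ge2$ agents with any combination of reflexivity, inspection, and negative introspection, and a pure $\mathsf C$-axiomatically appropriate constant specification. Without negative introspection, in particular in $\mathsf{LP}^{\mathsf C}_h$, we show that a formula that yields evidence for all levels also yields evidence for common knowledge. For formulae of size $n$, the number of levels that must be checked is $2^{\Theta(n)}$ for agents of type $\mathsf K$, $\mathsf T$, or $\mathsf{S4}$, but $2^{\Theta(n^2)}$ for agents of type $\mathsf{K4}$. With negative introspection, and whenever the constant specification is also schematic, we construct a formula that yields all levels but no common knowledge evidence. Yielding all levels is then $\Pi^0_2$-hard, and no sound recursively enumerable extension closes the gap.

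## 1 Introduction

*Justification logics*, which originate in Artemov's Logic of Proofs [Art01], replace the modal statement $\Box F$ by $[t]F$, where the term $t$ records the evidence for $F$. Bucheli, Kuznets, and Studer [BKS10] introduced a logic $\mathsf{LP}^{\mathsf C}_h$ that has such terms for $h$ individual agents, for mutual knowledge $\mathsf E$, and for common knowledge $\mathsf C$. They view evidence for $\mathsf CB$ as an infinite list of evidence for $\mathsf EB,\mathsf{EE}B,\dots$, and they supply an induction operation to represent such lists by finite terms.

Does this operation always suffice? In other words, is the following *explicit $\omega$-rule* admissible?

$$\frac{\text{for every } m\ge1 \text{ there are } s_1,\dots,s_m \text{ with } \vdash A\to[s_m]_{\mathsf E}\cdots[s_1]_{\mathsf E}B}{\text{there is } t \text{ with } \vdash A\to[t]_{\mathsf C}B}$$

The terms in different premises need not be related to each other or to $t$. Their lack of uniformity is identified in [BKS10, Sect. 6] as the obstacle to realizing the modal $\omega$-rule. Moreover, it is shown in [BKS10, Sect. 4] that the inference fails if $A$ is replaced by an infinite set of hypotheses. That paper ends by asking whether its treatment of common knowledge survives a change to agents of type $\mathsf K$, $\mathsf{K5}$, and so on.

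We settle the admissibility of the rule for the agents in Fig. 1. Where it is admissible, finitely many premises suffice. We call their number, as a function of the size $n$ of $A$ and $B$, the *cutoff*, and we determine it up to a constant in the exponent.

| Agents | Explicit $\omega$-rule | Cutoff |
|---|---|---|
| $\mathsf K$, $\mathsf T$, $\mathsf{S4}$ (the logic $\mathsf{LP}^{\mathsf C}_h$) | admissible | $2^{\Theta(n)}$ |
| $\mathsf{K4}$ | admissible | $2^{\Theta(n^2)}$ |
| $\mathsf{K5}$, $\mathsf{K45}$, $\mathsf{S5}$ | not admissible | none |

**Fig. 1.** Results for $h\ge2$ and pure $\mathsf C$-axiomatically appropriate constant specifications, which in the last row are also schematic. The default specification of [BKS10] has all these properties.

The last two rows differ from the modal situation. For modal agents of type $\mathsf K$, $\mathsf T$, $\mathsf{K4}$, $\mathsf{S4}$, or $\mathsf{S5}$, the usual finite model constructions (cf. [HM92]) make the $\omega$-rule admissible with a singly exponential cutoff. Alberucci and Jäger [AJ05] base a cut-free calculus on the modal rule, and Jäger, Kretz, and Studer [JKS07] use a cutoff to make it finitary. The finite model property of $\mathsf{LP}^{\mathsf C}_h$ is of no help here, because its singleton models refute $[t]_{\mathsf C}B$ for one $t$ at a time, simply by withholding evidence.

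Among earlier results on explicit induction, the closest is Shamkanov's realization theorem for the logic of transitive closure [Sha24]. Realization allows one to choose all terms, whereas the terms in our $A$ and $B$ are given and may interact. This interaction is the source of both departures from the modal case. Filtrations and submodels for justification logics were developed in [BKS13] to prove decidability. Explicit negative introspection is due to Pacuit [Pac05] and Rubtsova [Rub06], and Studer [Stu13] proved decidability for some logics of this kind under finite constant specifications. We use Fitting's semantics [Fit05] and least evidence functions, which go back to Mkrtychev [Mkr97].

Sect. 2 introduces the logics, and Sect. 3 describes the levels of mutual knowledge by paths. In Sect. 4, we prove admissibility and the upper bounds. The matching lower bounds follow in Sect. 5. Sect. 6, which does not depend on Sects. 4 and 5, contains the counterexample for negative introspection.

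## 2 Syntax

Fix $h\ge2$. Constants in asymptotic notation depend only on $h$. We let $i,j$ range over $\{1,\dots,h\}$, $*$ over $\{1,\dots,h,\mathsf C\}$, and $\circledast$ over $\{1,\dots,h,\mathsf E,\mathsf C\}$. For each $X\subseteq\{\mathsf t,4,5\}$ we define a logic $\mathsf L_X$.

There are countably many constants and variables of each type $\circledast$. *Terms* are built from them as follows:

1. Terms of type $*$ are closed under $+$ and $\cdot$.
2. If each $t_i$ has type $i$, then $\langle t_1,\dots,t_h\rangle$ has type $\mathsf E$.
3. If $s$ has type $\mathsf E$ and $t$ has type $\mathsf C$, then $\pi_is$ has type $i$, the terms $\mathsf{ccl}_1(t)$ and $\mathsf{ccl}_2(t)$ have type $\mathsf E$, and $\mathsf{ind}(t,s)$ has type $\mathsf C$.
4. Terms of type $i$ are closed under $!$ if $4\in X$, and under $?$ if $5\in X$.

*Formulae* are built from propositional variables by $\neg,\wedge,\vee,\to$ and by $[t]_\circledast$ for $t$ of type $\circledast$. We sometimes omit this subscript. Application associates to the left, implication associates to the right, and unary operations bind most tightly. We put $\top:=P_0\vee\neg P_0$ and $\bot:=\neg\top$ for a reserved variable $P_0$. The *size* of a formula is its number of symbols, including those in terms. A variable or constant counts as one symbol.

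**Axioms of $\mathsf L_X$:**

1. all propositional tautologies
2. $[t]_*(F\to G)\to([s]_*F\to[t\cdot s]_*G)$ (application)
3. $[t]_*F\to[t+s]_*F$ and $[s]_*F\to[t+s]_*F$ (sum)
4. $[t_1]_1F\wedge\dots\wedge[t_h]_hF\to[\langle t_1,\dots,t_h\rangle]_{\mathsf E}F$ (tupling)
5. $[t]_{\mathsf E}F\to[\pi_it]_iF$ (projection)
6. $[t]_{\mathsf C}F\to[\mathsf{ccl}_1(t)]_{\mathsf E}F$ and $[t]_{\mathsf C}F\to[\mathsf{ccl}_2(t)]_{\mathsf E}[t]_{\mathsf C}F$ (co-closure)
7. $[s]_{\mathsf E}F\wedge[t]_{\mathsf C}(F\to[s]_{\mathsf E}F)\to[\mathsf{ind}(t,s)]_{\mathsf C}F$, with the first conjunct replaced by $F$ if $\mathsf t\in X$ (induction)
8. $[t]_iF\to F$, if $\mathsf t\in X$ (reflexivity)
9. $[t]_iF\to[!t]_i[t]_iF$, if $4\in X$ (inspection)
10. $\neg[t]_iF\to[?t]_i\neg[t]_iF$, if $5\in X$ (negative introspection)

Thus $\mathsf L_{\{\mathsf t,4\}}$ is $\mathsf{LP}^{\mathsf C}_h$. The form of induction with first conjunct $[s]_{\mathsf E}F$, as in [Sha24], is provable for every $X$.

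A *constant specification* $\mathcal{CS}$ is a set of formulae $[c]_{\mathsf C}F$, where $c$ is a constant and $F$ is an axiom. So all our specifications are pure in the sense of [BKS10]. We call $\mathcal{CS}$ *appropriate*, short for $\mathsf C$-axiomatically appropriate, if it provides a constant for every axiom. We call it *schematic* if it is closed under substitution of formulae for propositional variables. The largest specification has both properties. We write $\vdash_{\mathcal{CS}}F$ if $F$ follows from the axioms and $\mathcal{CS}$ by modus ponens.

As in [BKS10], the term ${\downarrow_i}t:=\pi_i\mathsf{ccl}_1(t)$ converts evidence of type $\mathsf C$ to type $i$, and application and sum for type $\mathsf E$ are defined componentwise.

**Lemma 1 (Constructive necessitation).** *Let $\mathcal{CS}$ be appropriate.*

1. *If $\vdash_{\mathcal{CS}}F$, then for each $\circledast$ there is a term $t$ with $\vdash_{\mathcal{CS}}[t]_\circledast F$.*
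2. *If $\vdash_\varnothing F$ and $\mathcal{CS}$ is schematic, there is a term $g$, built from constants by application alone, such that $\vdash_{\mathcal{CS}}[g]_{\mathsf C}F'$ for all substitution instances $F'$ of $F$.*

*Proof.* By conversion and co-closure, it suffices to treat type $\mathsf C$. Follow the derivation, using constants for axioms and application for modus ponens. For $[c]G\in\mathcal{CS}$, use $\mathsf{ind}(c',\mathsf{ccl}_2(c))$, where $c'$ is a constant for $[c]G\to[\mathsf{ccl}_2(c)][c]G$. In the second claim this last case does not arise, and the resulting derivation admits substitution. ∎

**Definition 2.** Relative to $X$ and $\mathcal{CS}$, we write

- $A\rhd_mB$ if $\vdash_{\mathcal{CS}}A\to[s_m]_{\mathsf E}\cdots[s_1]_{\mathsf E}B$ for some terms $s_1,\dots,s_m$;
- $A\rhd_\omega B$ if $A\rhd_mB$ for all $m\ge1$;
- $A\rhd_{\mathsf C}B$ if $\vdash_{\mathcal{CS}}A\to[t]_{\mathsf C}B$ for some term $t$.

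The $\omega$-rule is *admissible* if $A\rhd_\omega B$ always implies $A\rhd_{\mathsf C}B$. The *cutoff* at $n$ is the least $N$ such that, for all $A$ and $B$ of total size at most $n$, the statements $A\rhd_1B,\dots,A\rhd_NB$ together imply $A\rhd_{\mathsf C}B$.

## 3 Models and Paths

We adapt the AF-models of [BKS10].

**Definition 3.** A *frame* is a nonempty set of worlds with relations $R_i$, which are reflexive if $\mathsf t\in X$, transitive if $4\in X$, and Euclidean if $5\in X$. Their union is $R_{\mathsf E}$, and its transitive closure is $R_{\mathsf C}$.

An *evidence function meeting $\mathcal{CS}$* assigns a set $\mathcal E(w,t)$ of formulae to each world and term. It must be *monotone* for type $\mathsf C$ and, if $4\in X$, for each type $i$. Monotonicity for $*$ means that $wR_*v$ implies $\mathcal E(w,t)\subseteq\mathcal E(v,t)$ for all $t$ of type $*$. In addition, the following closure conditions must hold at each world, which we suppress:

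1. $F\in\mathcal E(c)$ if $[c]F\in\mathcal{CS}$;
2. $G\in\mathcal E(t\cdot s)$ if $(F\to G)\in\mathcal E(t)$ and $F\in\mathcal E(s)$;
3. $\mathcal E(t)\cup\mathcal E(s)\subseteq\mathcal E(t+s)$;
4. $\bigcap_i\mathcal E(t_i)\subseteq\mathcal E(\langle t_1,\dots,t_h\rangle)$ and $\mathcal E(t)\subseteq\mathcal E(\pi_it)$;
5. $F\in\mathcal E(\mathsf{ccl}_1(t))$ and $[t]F\in\mathcal E(\mathsf{ccl}_2(t))$ if $F\in\mathcal E(t)$;
6. $F\in\mathcal E(\mathsf{ind}(t,s))$ if $F\in\mathcal E(s)$ and $(F\to[s]F)\in\mathcal E(t)$;
7. $[t]F\in\mathcal E(!t)$ if $4\in X$ and $F\in\mathcal E(t)$.

Given a valuation, $[t]_\circledast F$ is *true* at $w$ if $F\in\mathcal E(w,t)$ and $F$ is true at all $R_\circledast$-successors of $w$. A frame, an evidence function, and a valuation form a *model*, provided that in the case $5\in X$ all instances of negative introspection are true at all worlds.

The soundness proof of [BKS10] applies to every $\mathsf L_X$. Its case for induction begins by deriving $[s]_{\mathsf E}F$, which is now a hypothesis if $\mathsf t\notin X$.

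Apart from monotonicity, evidence passes only from the immediate subterms of a term to that term. We use two consequences without further mention. First, any collection of requirements $F\in\mathcal E(w,t)$ has a *least* evidence function, which is computed by recursion on terms. Second, if the conditions hold on a set of terms closed under subterms, then assigning the set of all formulae to every other term gives an evidence function.

**Definition 4.** Let $\Gamma/\circledast:=\{F:[t]_\circledast F\in\Gamma\text{ for some }t\}$. An *$i$-step* is a pair $(\Gamma,\Delta)$ of maximal $\mathcal{CS}$-consistent sets with $\Gamma/i\subseteq\Delta$. A *path* of length $m$ is a sequence $\Gamma_0,\dots,\Gamma_m$ with labels $i_1,\dots,i_m$ such that each $(\Gamma_{k-1},\Gamma_k)$ is an $i_k$-step. It is a *counterpath* for $(A,B)$ if $m\ge1$, $A\in\Gamma_0$, and $B\notin\Gamma_m$.

For an $i$-step $(\Gamma,\Delta)$, the axioms give $\Gamma/\mathsf C\subseteq\Gamma/\mathsf E\subseteq\Gamma/i\subseteq\Delta$. They also show that the following formulae *persist* from $\Gamma$ to $\Delta$: all $[t]_{\mathsf C}F$, all $[t]_iF$ if $4\in X$, and all $\neg[t]_iF$ if $5\in X$. By soundness, the theories of the worlds along an $R_{\mathsf E}$-chain in a model meeting $\mathcal{CS}$ form a path.

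The next proof iterates Fitting's argument that canonical models are fully explanatory [Fit05].

**Lemma 5.** *If $A\rhd_mB$, there is no counterpath of length $m$ for $(A,B)$. The converse holds if $\mathcal{CS}$ is appropriate. If $A\rhd_{\mathsf C}B$, there is no counterpath at all.*

*Proof.* The first and last claims follow from the preceding observations. For the converse, let $\mathcal B_m$ be the set of all formulae $[s_m]_{\mathsf E}\cdots[s_1]_{\mathsf E}B$, with $\mathcal B_0=\{B\}$.

Each $\mathcal B_m$ is *directed*: any two members provably imply a common member. Indeed, suppose that $F,F'\in\mathcal B_m$ both imply $G\in\mathcal B_m$. Lemma 1 gives terms $r,r'$ of type $\mathsf E$ for these implications. Then $[s]F$ and $[s']F'$ both imply $[r\cdot s+r'\cdot s']G$.

We show by induction on $m$ that every maximal consistent $\Gamma$ disjoint from $\mathcal B_m$ starts a path of length $m$ whose last set omits $B$. The case $m=0$ is trivial. Let $\Gamma$ be disjoint from $\mathcal B_{m+1}$. Each $\Gamma/i$ is deductively closed by Lemma 1 and application. If $\Gamma/i\cup\{\neg F:F\in\mathcal B_m\}$ were inconsistent for every $i$, directedness would give one $F\in\mathcal B_m$ that lies in all $\Gamma/i$. By tupling, $\Gamma$ would then meet $\mathcal B_{m+1}$. Hence one of these sets is consistent, and the induction hypothesis applies to a maximal extension of it.

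Finally, if $A\rhd_mB$ fails, then $\{A\}\cup\{\neg F:F\in\mathcal B_m\}$ is consistent by directedness. Any maximal extension starts a counterpath of length $m$. ∎

## 4 Admissibility

In this section, $5\notin X$. Fix $A$ and $B$ of total size at most $n$. Let $\Sigma$ be the set of their subformulae and $\mathcal T$ the set of all subterms of terms occurring in them.

**Lemma 6 (Truth Lemma).** *Suppose that each world $w$ of a model is assigned a maximal consistent set $\Gamma_w$, which determines the valuation at $w$. Suppose that for all $[u]_\circledast F\in\Sigma$:*

1. *$F\in\mathcal E(w,u)$ if and only if $[u]F\in\Gamma_w$;*
2. *if $[u]F\in\Gamma_w$, $wR_iv$, and $\circledast\in\{i,\mathsf E,\mathsf C\}$, then $F\in\Gamma_v$.*

*Then a formula of $\Sigma$ is true at $w$ if and only if it belongs to $\Gamma_w$.*

*Proof.* We use induction on the formula. If $[u]F\notin\Gamma_w$, it is false at $w$ by the first condition. Otherwise $F\in\mathcal E(w,u)$, and it remains to see that $F\in\Gamma_v$ whenever $wR_\circledast v$. For types $i$ and $\mathsf E$, this is the second condition. For type $\mathsf C$, monotonicity and the first condition keep $[u]F$ in all sets along a chain from $w$ to $v$, and the second condition applies to its last step. ∎

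In modal logic, a path can be shortened whenever two of its sets agree on a suitable set of $O(n)$ formulae. Here, members of $\Sigma$ generate evidence for formulae outside $\Sigma$, and this evidence may contradict a later set. We therefore have to bound how long it survives.

**Lemma 7.** *For any $\mathcal{CS}$, if $(A,B)$ has a counterpath, it has one of length at most*

$$N:=\begin{cases}h2^n&\text{if }4\notin X,\\ n+4h(n+1)4^n&\text{if }X=\{\mathsf t,4\},\\ n+(h2^n)^{n+1}&\text{if }X=\{4\}.\end{cases}$$

*Proof.* **Normalization.** If $4\in X$, two consecutive $i$-steps compose to an $i$-step by persistence. So in this case we may assume that adjacent labels differ.

If also $\mathsf t\in X$, then $(\Gamma,\Gamma)$ is a step for every agent. Between any two consecutive original steps, we then insert $n$ or $n+1$ such idle steps, labeled alternately by $1$ and $2$. We choose the first label and the number of idle steps so that adjacent labels still differ.

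Let $\Gamma_0,\dots,\Gamma_m$, with labels $i_1,\dots,i_m$, be the resulting counterpath.

**The least model.** On the worlds $0,\dots,m$, let $R_i:=\{(k-1,k):i_k=i\}$, with the identity added if $\mathsf t\in X$. By normalization, this is a frame. Put
$$V_k(u):=\{F:[u]F\in\Gamma_k\cap\Sigma\},$$
and let $\mathcal E$ be the least evidence function meeting $\mathcal{CS}$ with $V_k(u)\subseteq\mathcal E(k,u)$ for all $k$ and $u$. By the axioms and persistence, $(k,u)\mapsto\{F:[u]F\in\Gamma_k\}$ is one such function, so it contains $\mathcal E$. Hence Lemma 6 applies.

The theories of the worlds therefore form a path that agrees with the given one on $\Sigma$. The same minimality argument for that path shows:
$$F\in\mathcal E(k,u)\ \text{ implies that }[u]F\text{ is true at }k.\tag{1}$$

**Only projections remember.** Let $O_k(u)$ be the set that the closure conditions contribute to $\mathcal E(k,u)$ from $\mathcal{CS}$ or from the immediate subterms of $u$ at $k$. We claim that
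$$\mathcal E(k,u)=V_k(u)\cup O_k(u),\tag{2}$$
except when $4\in X$, $k\ge1$, and $u=\pi_{i_k}s$, in which case
$$\mathcal E(k,u)=V_k(u)\cup\mathcal E(k,s)\cup\mathcal E(k-1,s).\tag{3}$$

We use induction on $k$. The only further contribution to $\mathcal E(k,u)$ is $\mathcal E(k-1,u)$, if monotonicity applies to $u$ at step $k$. Suppose that it does. Then $V_{k-1}(u)\subseteq V_k(u)$ by persistence. Moreover, (2) holds for $u$ at $k-1$, because adjacent labels differ when $4\in X$. If $u$ is a projection, this gives (3).

For other terms, it suffices to show $O_{k-1}(u)\subseteq O_k(u)$. This is clear for variables and constants. For $\cdot$, $+$, and $!$, it follows from monotonicity for the arguments. Finally, let $u=\mathsf{ind}(t,s)$, with $F\in\mathcal E(k-1,s)$ and $(F\to[s]F)\in\mathcal E(k-1,t)$. By (1), both $F$ and $F\to[s]F$ are true at $k$. So $[s]F$ is true at $k$, whence $F\in\mathcal E(k,s)$. Monotonicity for $t$ now gives $F\in O_k(u)$.

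**Counting.** For $k\ge1$, define the *state* at $k$ to consist of $i_k$, the set $\Gamma_k\cap\Sigma$, and the sets $\mathcal E(k,u)$ for $u\in\mathcal T$.

If $4\notin X$, then by (2) and induction on terms, the state is determined by its first two components. There are at most $h2^n$ states.

Let $4\in X$. For $k\ge l$, the *$l$-window* at $k$ consists of the labels $i_{k-l+1},\dots,i_k$ and the sets $\Gamma_{k-l}\cap\Sigma,\dots,\Gamma_k\cap\Sigma$. By (2), (3), and induction on $u$, it determines $\mathcal E(k,u)$ if projections are nested at most $l$ deep in $u$. Hence the $n$-window determines the state. There are at most $(h2^n)^{n+1}$ such windows, and fewer than $n$ states occur before position $n$.

If also $\mathsf t\in X$, an $n$-window contains at most one original step. It is determined by two subsets of $\Sigma$, by the position and label of that step if there is one, and by the first labels of at most two blocks of idle steps. This leaves at most $4h(n+1)4^n$ windows. In all cases there are at most $N$ states.

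**Cutting.** As long as two positions $p<q$ have the same state, delete all positions after $p$ up to and including $q$. The result has at most $N$ steps. Its first step and last state are unchanged, and any two adjacent states were also adjacent originally.

Define a frame on the remaining positions as before. Keep $\mathcal E$ on $\mathcal T$, and let all other terms evidence all formulae. Transitivity, the conditions on evidence, and the hypotheses of Lemma 6 depend only on the first step and on pairs of adjacent states, so they are preserved. We obtain a model meeting $\mathcal{CS}$ with $A$ true at its first world and $B$ false at its last. The theories of its worlds form the required counterpath. ∎

The bound does not depend on $\mathcal{CS}$. This allows us to pass to a finite constant specification, for which filtration produces an invariant.

**Theorem 8.** *Let $5\notin X$, let $\mathcal{CS}$ be appropriate, and let $N$ be as in Lemma 7. If $A\rhd_mB$ for $1\le m\le N$, then $A\rhd_{\mathsf C}B$. In particular, the $\omega$-rule is admissible in $\mathsf{LP}^{\mathsf C}_h$.*

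*Proof.* The $N$ derivations use only a finite $\mathcal{CS}_0\subseteq\mathcal{CS}$. By Lemmas 5 and 7, there is no counterpath for $(A,B)$ relative to $\mathcal{CS}_0$.

Let $\mathcal T'$ be $\mathcal T$ together with all projections of its terms of type $\mathsf E$. Let $\mathcal E_0$ be the least evidence function on a single world that meets $\mathcal{CS}_0$ and has $F\in\mathcal E_0(u)$ for all $[u]F\in\Sigma$. By induction on terms, all its values are finite. Hence
$$\Theta:=\{[u]F:u\in\mathcal T',\ F\in\mathcal E_0(u)\}$$
is finite.

Take all maximal $\mathcal{CS}$-consistent sets as worlds. Put $\mathcal E(\Gamma,u):=\{F:[u]F\in\Gamma\cap\Theta\}$ for $u\in\mathcal T'$, and let all other terms evidence all formulae. Form a set $K_i(\Gamma)$ as follows. For every $[u]_*F\in\Gamma\cap\Theta$ with $*\in\{i,\mathsf C\}$, include $F$. If $*=\mathsf C$ or $4\in X$, include $[u]F$ as well. Define
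$$\Gamma R_i\Delta\quad\text{if and only if}\quad K_i(\Gamma)\subseteq\Delta.$$

Since $K_i(\Gamma)\subseteq\Gamma/i$, the relation $R_i$ contains all $i$-steps. In particular, it is reflexive if $\mathsf t\in X$. If $4\in X$, then $\Gamma R_i\Delta$ implies $K_i(\Gamma)\subseteq K_i(\Delta)$, so $R_i$ is transitive. Monotonicity holds by the definition of $K_i$. The closure conditions for $\mathcal{CS}_0$ hold because both $\mathcal E_0$ and $u\mapsto\{F:[u]F\in\Gamma\}$ satisfy them.

We thus have a model meeting $\mathcal{CS}_0$, and Lemma 6 applies to it. For its second condition with type $\mathsf E$, note that $[u]_{\mathsf E}F\in\Gamma\cap\Sigma$ implies $[\pi_iu]F\in\Gamma\cap\Theta$.

Let $S$ be the set of all $R_{\mathsf C}$-successors of worlds containing $A$. As there is no counterpath relative to $\mathcal{CS}_0$, every member of $S$ contains $B$. Let $I$ be the disjunction of the finitely many formulae $\bigwedge K_i(\Gamma)$, where $i$ is any agent and $A\in\Gamma$ or $\Gamma\in S$. A world contains $I$ exactly if it belongs to $S$. Therefore $\vdash_{\mathcal{CS}}I\to B$.

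Every step from a set containing $A\vee I$ ends in $S$. By Lemma 5, there is a term $s$ with $\vdash_{\mathcal{CS}}A\vee I\to[s]_{\mathsf E}I$. Lemma 1 gives terms $r$ and $r'$ of type $\mathsf C$ for $I\to[s]_{\mathsf E}I$ and $I\to B$, respectively. Then
$$\vdash_{\mathcal{CS}}A\to[r'\cdot\mathsf{ind}(r,s)]_{\mathsf C}B.\qquad∎$$

In the canonical model of [BKS10], $R_{\mathsf C}$ is reachability by a path of positive length. It is shown there to be strictly smaller than the relation $R'_{\mathsf C}$ defined by $\Gamma/\mathsf C\subseteq\Delta$. We can now describe the difference exactly. Give the maximal consistent sets the Stone topology, whose basic open sets are $\{\Gamma:F\in\Gamma\}$.

**Corollary 9.** *If $5\notin X$ and $\mathcal{CS}$ is appropriate, then $R'_{\mathsf C}$ is the closure of $R_{\mathsf C}$ in the product topology.*

*Proof.* The relation $R'_{\mathsf C}$ is closed and contains $R_{\mathsf C}$. If $(\Gamma,\Delta)$ is outside the closure of $R_{\mathsf C}$, there are $F\in\Gamma$ and $G\in\Delta$ such that $(F,\neg G)$ has no counterpath. By Lemma 5 and Theorem 8, $F\rhd_{\mathsf C}\neg G$. So $\neg G\in\Gamma/\mathsf C$, and $(\Gamma,\Delta)\notin R'_{\mathsf C}$. ∎

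## 5 Lower Bounds

We continue to assume $5\notin X$, and we let $\mathcal{CS}$ be appropriate. Let $x_i$ be a variable of type $i$ and $x$ a variable of type $\mathsf C$. The first bound comes from the familiar chain of the coordinated attack problem, with its worlds numbered in binary.

**Lemma 10.** *For each $k\ge2$, there are $A$ and $B$ of size $O(k)$ such that $A\rhd_mB$ for $1\le m<2^k-1$, but not $A\rhd_{\mathsf C}B$.*

*Proof.* Represent a $k$-bit number $p$ and a $(k+1)$-bit number $p'$ by propositional variables. Let $H$ be the conjunction of:

- a formula of size $O(k)$, with variables for the carries, that expresses $p'=p+1$;
- $\ell\to[x_1]_1\ell$ for each literal $\ell$ over the bits of $p$ other than the lowest;
- $\ell\to[x_i]_i\ell$ for each $i\ge2$ and each literal $\ell$ over the bits of $p'$ other than the lowest.

Put $A:=H\wedge[x]_{\mathsf C}H\wedge(p=0)$ and $B:=(p\ne2^k-1)$. On a path from $A$, every set contains $H$, so every step preserves $\lfloor p/2\rfloor$ or $\lfloor(p+1)/2\rfloor$. Thus $p$ changes by at most one per step, and Lemma 5 gives the first claim.

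For the second claim, take the worlds $0,\dots,2^k-1$ with the evident valuation. Let $R_1$ relate numbers with equal $\lfloor p/2\rfloor$, and let each other $R_i$ relate numbers with equal $\lfloor(p+1)/2\rfloor$. Let every term evidence every formula. This model yields a counterpath. ∎

For $X=\{4\}$ there are no idle steps, and a whole window can serve as memory. We arrange $2k$ nested projections into a delay line that stores $k$ words of $k$ bits each, although its description has size $O(k)$.

**Lemma 11.** *Let $X=\{4\}$. For each $k\ge2$, there are $A$ and $B$ of size $O(k)$ such that $A\rhd_mB$ for $1\le m\le2^{k^2}$, but not $A\rhd_{\mathsf C}B$.*

*Proof.* **A serial counter.** Consider a device that reads one input digit and writes one output digit per round, both in base $2^k$. Write the number of a round as $r=pk+\rho$ with $0\le\rho<k$. The control state consists of $\rho$ in unary, a flag for $p=0$, and a carry bit.

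If $p=0$, the device ignores its input and writes $0$. If $p>0$, it adds $1$ to its input when $\rho=0$, and adds the stored carry otherwise. It then writes the result modulo $2^k$ and stores the new carry. It signals *overflow* if this carry is $1$ and $\rho=k-1$.

In the *intended run*, the input of round $r\ge k$ is the output of round $r-k$, and earlier inputs are $0$. Rounds $pk,\dots,pk+k-1$ then write the digits of $p$ modulo $2^{k^2}$. So the first overflow occurs in a round $r^*\ge2^{k^2}$.

One round is computed by a circuit of size $O(k)$. Describe it by a propositional formula $\mathit{Circ}$ of size $O(k)$, with a variable for each gate. Let $\mathit{Init}$ describe the initial control state, and let $\mathit{Ov}$ be the overflow variable. Below, $\kappa$ ranges over the literals for the control state, and $\kappa'$ is the corresponding literal for the next control state. Likewise, $\ell$ ranges over the input literals, and $\ell'$ is the corresponding output literal. The *token* for $\ell$ is the tautology $T_\ell:=\ell\vee\neg\ell$.

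**The formulae.** Take new variables $u_0,y,g_1$ of type $1$ and $g_2$ of type $2$. For $0\le l<k$, put
$$u_{2l+1}:=\pi_2\langle g_1\cdot u_{2l},x_2,\dots,x_h\rangle,\qquad u_{2l+2}:=\pi_1\langle x_1,g_2\cdot u_{2l+1},x_3,\dots,x_h\rangle.$$
With a new propositional variable $P$, and for $i\in\{1,2\}$, define
$$\begin{aligned}
\mathit{Open}_i&:=\bigwedge_\ell\Big([g_i]_i(T_\ell\to T_\ell)\wedge\bigwedge_j[x_j]_jT_\ell\Big),\\
\mathit{Only}_i&:=\bigwedge_{j\ne i}[x_j]_j\bot,\\
\mathit{Odd}&:=\neg P\wedge\mathit{Open}_1\wedge\mathit{Only}_2\wedge[x_2]_2P,\\
\mathit{Write}&:=\bigwedge_\ell(\ell'\to[u_0]_1T_\ell)\wedge\bigwedge_\kappa(\kappa'\to[x_1]_1[x_2]_2\kappa),\\
\mathit{Read}&:=\bigwedge_\ell\big(\neg\ell\to[y]_1(T_\ell\to\top)\big)\wedge\neg[y\cdot u_{2k}]_1\top,\\
\mathit{Even}&:=\mathit{Circ}\wedge\mathit{Write}\wedge\mathit{Read}\wedge\mathit{Open}_2\wedge\mathit{Only}_1\wedge[x_1]_1\mathit{Odd}.
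\end{aligned}$$
Put
$$A:=P\wedge\mathit{Init}\wedge\mathit{Even}\wedge[x]_{\mathsf C}(P\to\mathit{Even}),\qquad B:=\neg(P\wedge\mathit{Ov}).$$
The term $u_{2k}$ has size $O(k)$ and occurs only once in $\mathit{Even}$. Hence $A$ and $B$ have size $O(k)$.

**No counterpath is short.** Consider a path with $A\in\Gamma_0$. By induction, each $\Gamma_{2r}$ contains $P\wedge\mathit{Even}$ and can be left only by a $1$-step. Each $\Gamma_{2r+1}$ contains $\mathit{Odd}$ and can be left only by a $2$-step.

Suppose $[u_{2l}]T_\ell\in\Gamma_{2r}$ with $l<k$. This formula persists to $\Gamma_{2r+1}$, where $\mathit{Open}_1$ gives $[u_{2l+1}]T_\ell$. That formula persists to $\Gamma_{2r+2}$, where $\mathit{Open}_2$ gives $[u_{2l+2}]T_\ell$. Consequently, $\ell'\in\Gamma_{2r}$ implies $[u_{2k}]T_\ell\in\Gamma_{2(r+k)}$, and then $\mathit{Read}$ forces $\ell\in\Gamma_{2(r+k)}$.

The control state is passed on by $\mathit{Write}$. So the even positions follow the intended run, apart from the first $k$ inputs, which are ignored. The odd positions contain $\neg P$. Thus no counterpath is shorter than $2r^*$, and Lemma 5 gives the first claim.

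**A counterpath exists.** On the worlds $0,\dots,2r^*$, let $R_1$ consist of the pairs $(2r,2r+1)$ and $R_2$ of the pairs $(2r+1,2r+2)$. Let all other $R_i$ be empty. These relations are transitive. Make $P$ true exactly at the even worlds, and let the valuation at $2r$ describe round $r$ of the intended run.

Put $Y_r:=\{T_\ell:\ell'\text{ is true at }2r\}$, and $Y_r:=\varnothing$ for $r<0$. Take the least evidence function meeting $\mathcal{CS}$ in which

- $x,x_1,\dots,x_h$ evidence all formulae everywhere;
- $g_1$ evidences all $T_\ell\to T_\ell$ at the odd worlds, and $g_2$ does so at the even worlds;
- at $2r$ and $2r+1$, the variable $u_0$ evidences the members of $Y_r$, and $y$ evidences $T_\ell\to\top$ for each $\ell$ that is false at $2r$.

Then $g_1$ has no evidence at even worlds, and $g_2$ has none at odd worlds. Induction along $u_0,u_1,\dots$ gives, at all existing worlds,
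$$\mathcal E(2r,u_{2l})=\mathcal E(2r+1,u_{2l})=\mathcal E(2r+1,u_{2l+1})=\mathcal E(2r+2,u_{2l+1})=Y_{r-l}.$$
In particular, $\mathcal E(2r,u_{2k})=Y_{r-k}$ contains only tokens of literals that are true at $2r$. So $\mathcal E(2r,y\cdot u_{2k})=\varnothing$, and $\mathit{Read}$ is true at $2r$. The other conjuncts of $\mathit{Even}$ and $\mathit{Odd}$ hold by construction at the even and odd worlds, respectively. Hence $A$ is true at $0$, while $B$ is false at $2r^*$. ∎

Combining Theorem 8 with Lemmas 10 and 11, we obtain:

**Theorem 12.** *For every appropriate $\mathcal{CS}$, the cutoff is $2^{\Theta(n)}$ if $X$ is $\varnothing$, $\{\mathsf t\}$, or $\{\mathsf t,4\}$, and it is $2^{\Theta(n^2)}$ if $X=\{4\}$.*

## 6 Negative Introspection

In this section, $5\in X$, and $\mathcal{CS}$ is appropriate and schematic.

We simulate a machine, representing its configurations by formulae that a certain term does *not* evidence. With negative introspection, a single hypothesis $\neg[\tau]Q$ can exclude infinitely many combinations of missing evidence. The difficulty is that every constant may evidence every axiom, so constants alone cannot select the intended combinations. We therefore give $\tau$ access to exactly one assertion about each of several terms. We choose $Q$ so that these assertions imply it only if they describe a transition of the machine.

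We first record a way of obtaining models.

**Lemma 13.** *Suppose that all $R_i$ are equivalence relations and that the evidence function $\mathcal E$ is monotone for every agent. Suppose that for every world $w$ and every term $?s$, one of the following holds:*

1. *$\mathcal E(w,?s)$ contains all formulae;*
2. *$\mathcal E(w,s)$ consists of tautologies, and $\neg[s]F\in\mathcal E(w,?s)$ for all $F\notin\mathcal E(w,s)$.*

*Then negative introspection is true at all worlds.*

*Proof.* The truth value of $[s]_iF$ is constant on each $R_i$-class. If it is false at $w$, then either alternative gives $\neg[s]_iF\in\mathcal E(w,?s)$. ∎

**The machine.** We use nondeterministic machines with registers $1,\dots,r$ and states $0,\dots,q_{\max}$. An instruction $\iota=(q,\mathit{op},l,q')$ leads from state $q$ to state $q'$. According to $\mathit{op}$, it increments register $l$, decrements it provided that it is positive, or verifies that it is zero.

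Let $W_e$ be the $e$-th recursively enumerable set. Take a deterministic universal machine with $r\ge3$ registers [Min67] that, started on the contents $n,e,0,\dots,0$, halts exactly if $n\in W_e$. We may assume that it never uses state $0$, and that it halts only in state $1$, with all registers zero. State $1$ has no instruction. Add an instruction that increments register $1$ and loops at state $0$, and one that leads from state $0$ to the starting state if register $3$ is zero. Consider the configurations
$$D_e:=(0;0,e,0,\dots,0),\qquad D_*:=(1;0,\dots,0).$$
There is exactly one run from $D_e$ to $D_*$ for each $n\in W_e$, and there are no others. The run for $n$ has length at least $n$ and repeats no configuration.

Define numerals by $\bar0:=\top$ and $\overline{n+1}:=(\bar n\to\top)$. Recall that $\top$ is not an implication. We identify the configuration $(q;n_1,\dots,n_r)$ with the tautology
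$$\bar q\to\bar n_1\to\dots\to\bar n_r\to\top.$$
Call a formula *simple* if it has the form $F_1\to\dots\to F_k\to\top$ with $0\le k\le r+2$. Since $\mathcal{CS}$ is appropriate and schematic, there is a sum $c$ of $r+3$ constants with $\vdash_{\mathcal{CS}}[c]_{\mathsf C}F$ for all simple $F$.

**Checking a transition.** All variables introduced below are distinct. Let $p_0,\dots,p_{r+3}$ be terms obtained by adding to $c$ one variable each. We also write $a,b,d$ for $p_{r+1},p_{r+2},p_{r+3}$. Let $f_0,\dots,f_{q_{\max}}$ be variables of type $\mathsf C$.

An *assignment* $\alpha$ maps each $p_k$ to a formula. We extend it by $\alpha(f_n):=\bar n$, and by $\alpha(s\cdot s'):=G$ if $\alpha(s)$ is the formula $\alpha(s')\to G$. Otherwise $\alpha(s\cdot s')$ is undefined. The *checks* of $\iota=(q,\mathit{op},l,q')$ are the terms
$$a\cdot f_0\cdot f_q\cdot p_1\cdots p_r,\qquad b\cdot f_0\cdot d,\qquad d\cdot f_{q'}\cdot p_1\cdots p_{l-1}\cdot p_0\cdot p_{l+1}\cdots p_r,$$
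together with

- $p_0\cdot p_l$ for an increment;
- $p_l\cdot p_0$ for a decrement;
- $f_1\cdot p_l$ and $f_1\cdot p_0$ for a zero test.

A triple $(F,G,\alpha)$ *matches* $\iota$ if $\alpha(a)=(\top\to F)$, $\alpha(b)=(\top\to G)$, and every check of $\iota$ has the value $\top$.

For a matching triple, the first check says that $F$ is $\bar q\to\alpha(p_1)\to\dots\to\alpha(p_r)\to\top$. The second says that $G$ is $\alpha(d)\to\top$. The third says that $\alpha(d)$ results from $F$ by putting $\bar q'$ in the place of the state and $\alpha(p_0)$ in the place of register $l$. The remaining checks say that $(\alpha(p_l),\alpha(p_0))$ has the form $(Z,Z\to\top)$, $(Z\to\top,Z)$, or $(\top,\top)$, respectively. This has two consequences.

**(M1)** If $(F,G,\alpha)$ matches $\iota$, then $F$ is a tautology. If $F$ is moreover a configuration, then $\iota$ leads from $F$ to the configuration $\alpha(d)$, and $G=(\alpha(d)\to\top)$.

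**(M2)** There is a *generic* triple matching $\iota$, in which $Z$ and the contents of the registers other than $l$ are distinct new propositional variables. If $\iota$ leads from $D$ to $D'$, substituting numerals for these variables gives a triple $(D,D'\to\top,\alpha)$ in which all $\alpha(p_k)$ are simple.

Next we express matching by provability. With variables $y_i,z_i$ of type $i$, put
$$u_i:={\downarrow_i}a\cdot y_i,\qquad v_i:={\downarrow_i}b\cdot z_i,$$
$$Q_{i,\iota}:=\Big(\bigwedge_{n\le q_{\max}}[f_n]_{\mathsf C}\bar n\Big)\to\Big(\neg[y_i]_i\top\wedge\neg[z_i]_i\top\wedge\bigwedge_{s\text{ a check of }\iota}[s]_{\mathsf C}\top\Big).$$
Let $\Phi_{i,\iota}(F,G,\alpha)$ be the formula
$$\neg[u_i]_iF\to\neg[v_i]_iG\to[p_0]_{\mathsf C}\alpha(p_0)\to\dots\to[p_{r+3}]_{\mathsf C}\alpha(p_{r+3})\to Q_{i,\iota}.$$

**Lemma 14.** *If $(F,G,\alpha)$ matches $\iota$, then $\vdash_\varnothing\Phi_{i,\iota}(F,G,\alpha)$. The converse holds if all $\alpha(p_k)$ are axioms.*

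*Proof.* Suppose that the triple matches. From $[a]_{\mathsf C}(\top\to F)$, conversion and application give $[y_i]\top\to[u_i]F$. So the first premise yields $\neg[y_i]\top$. Similarly, the second yields $\neg[z_i]\top$. For each check $s$, application derives $[s]\top$ from the formulae $[p_k]\alpha(p_k)$ and $[f_n]\bar n$.

For the converse, take a single reflexive world with any valuation. Take the least evidence function, meeting the *empty* specification, such that

- $\alpha(p_k)\in\mathcal E(p_k)$ and $\bar n\in\mathcal E(f_n)$ for all $k$ and $n$;
- every term $?s$ evidences all formulae;
- $\top\in\mathcal E(y_i)$ if $\alpha(a)\ne(\top\to F)$;
- $\top\in\mathcal E(z_i)$ if $\alpha(b)\ne(\top\to G)$.

By Lemma 13, this is a model. The axioms $\alpha(p_k)$ are true in it, and hence so are the formulae $[p_k]\alpha(p_k)$. The formulae $[f_n]\bar n$ are true as well.

The summands of $p_k$ have no evidence, so $\mathcal E(p_k)=\{\alpha(p_k)\}$. Thus $F\in\mathcal E(u_i)$ would require both $\top\in\mathcal E(y_i)$ and $\alpha(a)=(\top\to F)$, which is impossible. Likewise, $G\notin\mathcal E(v_i)$.

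All premises of $\Phi_{i,\iota}(F,G,\alpha)$ and of $Q_{i,\iota}$ are therefore true. By soundness, so is the conclusion of $Q_{i,\iota}$. Its first two conjuncts force $\alpha(a)=(\top\to F)$ and $\alpha(b)=(\top\to G)$. A check $s$ evidences nothing except its value $\alpha(s)$, if that is defined. So the remaining conjuncts force all these values to be $\top$. ∎

**The hypothesis.** Apply Lemma 14 and Lemma 1(2) to the generic triple of $\iota$. We obtain a term $g_{i,\iota}$, built from constants by application, that provably evidences all substitution instances of the corresponding formula $\Phi_{i,\iota}$. Put
$$\tau_{i,\iota}:={\downarrow_i}g_{i,\iota}\cdot{?u_i}\cdot{?v_i}\cdot\pi_i\mathsf{ccl}_2(p_0)\cdots\pi_i\mathsf{ccl}_2(p_{r+3}).$$
Let $\hat u_j$ be the tuple $\langle{\downarrow_1}c,\dots,{\downarrow_h}c\rangle$ with its $j$-th entry replaced by $u_j$. Finally, with a variable $x$ of type $\mathsf C$, put
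$$H:=\bigwedge_{i,\iota}\neg[\tau_{i,\iota}]_iQ_{i,\iota}\ \wedge\ \bigwedge_{i,j}\neg[v_i\cdot\pi_i\hat u_j]_i\top,$$
$$A_e:=H\wedge[x]_{\mathsf C}H\wedge\bigwedge_i\neg[u_i]_iD_e,\qquad B:=\neg[u_1]_1D_*.$$

**Lemma 15.** *If there is a run from $D_e$ to $D_*$ of length at least $m\ge1$, then $A_e\rhd_mB$.*

*Proof.* We first show that if $\iota$ leads from $D$ to $D'$, then for all $i$ and $j$,
$$\vdash_{\mathcal{CS}}H\wedge\neg[u_i]D\to\neg[u_j]D'.\tag{4}$$
Take $\alpha$ from (M2). Since $\alpha(p_k)$ is simple, $[p_k]\alpha(p_k)$ is provable, and hence so is $[\pi_i\mathsf{ccl}_2(p_k)][p_k]\alpha(p_k)$. The formula $[{\downarrow_i}g_{i,\iota}]\Phi_{i,\iota}(D,D'\to\top,\alpha)$ is also provable. By negative introspection and application, $\neg[u_i]D$ and $\neg[v_i](D'\to\top)$ together imply $[\tau_{i,\iota}]Q_{i,\iota}$.

Thus $H\wedge\neg[u_i]D$ implies $[v_i](D'\to\top)$. As $D'$ is simple, $[u_j]D'$ would give $[\pi_i\hat u_j]D'$ and then $[v_i\cdot\pi_i\hat u_j]\top$, contrary to $H$. This proves (4).

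Let $D^0=D_e,\dots,D^L=D_*$ be a run with $L\ge m$, and let $\Gamma_0,\dots,\Gamma_m$ be a path with $A_e\in\Gamma_0$. Every $\Gamma_k$ contains $H$. We claim that $\neg[u_j]D^k\in\Gamma_k$ for all $j$ and all $k\le m$. This holds for $k=0$. If it holds for $k$ and the next label is $i$, then $\neg[u_i]D^k$ persists to $\Gamma_{k+1}$, where (4) applies.

Applying (4) another $L-m$ times within $\Gamma_m$ gives $B\in\Gamma_m$. The result follows by Lemma 5. ∎

For $\mathcal{CS}'\subseteq\mathcal{CS}$, let $J(\mathcal{CS}')$ be the set of axioms that $\mathcal{CS}'$ assigns to the summands of $c$. A *$\mathcal{CS}'$-run* is a run in which all configurations after the first belong to $J(\mathcal{CS}')$.

**Lemma 16.** *Suppose that the $\mathcal{CS}'$-runs from $D_e$ to $D_*$ have bounded length. Then there is a model meeting $\mathcal{CS}'$ in which $A_e$ is true at some world and $B$ is false at one of its $R_{\mathsf C}$-successors.*

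*Proof.* Let $S_k$ be the set of configurations reached from $D_e$ by $\mathcal{CS}'$-runs of length at least $k$. Then $D_e\in S_0\supseteq S_1\supseteq\cdots$, and $D_*\notin S_m$ for some $m$.

The worlds are the natural numbers, and the valuation is arbitrary. The classes of $R_1$ are $\{0\},\{1,2\},\{3,4\},\dots$. The classes of every other $R_i$ are $\{0,1\},\{2,3\},\dots$. Let $\lambda_i(w)$ be the least member of the $R_i$-class of $w$. Then
$$wR_iw'\quad\text{implies}\quad\lambda_j(w')\le w'\le\lambda_i(w)+1.\tag{5}$$
Put
$$\begin{aligned}U_i(w)&:=\{F:F\text{ is a tautology and }F\notin S_{\lambda_i(w)}\},\\ V_i(w)&:=\{D\to\top:D\in S_{\lambda_i(w)+1}\}.\end{aligned}$$
Let $\mathcal E$ be the least evidence function that meets $\mathcal{CS}'$, is monotone for every agent, and satisfies the following at each $w$:

- $u_i$ evidences all members of $U_i(w)$, and $?u_i$ evidences $\neg[u_i]F$ for all $F\notin U_i(w)$;
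- $v_i$ evidences all members of $V_i(w)$, and $?v_i$ evidences $\neg[v_i]G$ for all $G\notin V_i(w)$;
- $x$ and all other terms of the form $?s$ evidence all formulae.

The variables $y_i$ and $z_i$ have no evidence, and the sets $U_i(w)$ and $V_i(w)$ are constant on $R_i$-classes. So $u_i$, $v_i$, $?u_i$, and $?v_i$ evidence exactly the listed formulae. By Lemma 13, we have a model. We show that $H$ is true at every world $w$.

Suppose that $Q_{i,\iota}\in\mathcal E(w,\tau_{i,\iota})$. We have $\mathcal E(w,p_k)=J(\mathcal{CS}')$ for all $k$. Unfolding the applications in $\tau_{i,\iota}$, we find $F\notin U_i(w)$, $G\notin V_i(w)$, and an assignment $\alpha$ with all $\alpha(p_k)\in J(\mathcal{CS}')$ such that
$$\Phi_{i,\iota}(F,G,\alpha)\in\mathcal E(w,{\downarrow_i}g_{i,\iota}).$$
Since $g_{i,\iota}$ is built from constants by application alone, this formula follows from axioms by modus ponens. By Lemma 14, the triple matches $\iota$. By (M1), $F$ is a tautology, so $F\in S_{\lambda_i(w)}$. By (M1) again, $\alpha(d)$ is a successor configuration of $F$. It lies in $J(\mathcal{CS}')$ and hence in $S_{\lambda_i(w)+1}$. But then $G=(\alpha(d)\to\top)\in V_i(w)$, a contradiction.

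Suppose that $\top\in\mathcal E(w,v_i\cdot\pi_i\hat u_j)$. Then some $D\in S_{\lambda_i(w)+1}$ belongs to $\mathcal E(w,\pi_i\hat u_j)$. By minimality, $D\in U_j(w')$ for some $w'$ in the $R_i$-class of $w$. However, (5) gives $D\in S_{\lambda_j(w')}$, again a contradiction.

Thus $H$ and $[x]_{\mathsf C}H$ are true everywhere. Since $D_e\in S_0$, the formula $A_e$ is true at $0$. Since $\lambda_1(m+1)\ge m$, the tautology $D_*$ belongs to $U_1(m+1)$. So $B$ is false at $m+1$, which is reachable from $0$. ∎

**Theorem 17.** *Let $5\in X$, and let $\mathcal{CS}$ be appropriate and schematic. For every $e$:*

1. *$A_e\rhd_\omega B$ holds if and only if $W_e$ is infinite;*
2. *$A_e\rhd_{\mathsf C}B$ fails.*

*Hence the $\omega$-rule is not admissible. The relation $\rhd_\omega$ is $\Pi^0_2$-hard, and it is $\Pi^0_2$-complete if $\mathcal{CS}$ is recursively enumerable.*

*Proof.* If $W_e$ is infinite, there are arbitrarily long runs from $D_e$ to $D_*$, and Lemma 15 gives $A_e\rhd_\omega B$. If $W_e$ is finite, there are only finitely many such runs. Lemma 16 with $\mathcal{CS}'=\mathcal{CS}$ then gives a counterpath, so $A_e\rhd_\omega B$ fails by Lemma 5.

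Suppose that $A_e\rhd_{\mathsf C}B$. The derivation uses only a finite $\mathcal{CS}'\subseteq\mathcal{CS}$, for which $J(\mathcal{CS}')$ is finite. Runs from $D_e$ to $D_*$ repeat no configuration, so the $\mathcal{CS}'$-runs among them have length at most $|J(\mathcal{CS}')|$. Lemma 16 gives a counterpath relative to $\mathcal{CS}'$, which contradicts Lemma 5.

The formula $H$ does not depend on $e$, so the map $e\mapsto A_e$ is computable. Hardness follows because $\{e:W_e\text{ is infinite}\}$ is $\Pi^0_2$-complete [Soa87]. For recursively enumerable $\mathcal{CS}$, the definition of $\rhd_\omega$ has the form $\Pi^0_2$. ∎

The failure is not caused by the particular choice of the operation $\mathsf{ind}$.

**Corollary 18.** *Under the assumptions of Theorem 17, let $\mathsf S$ be a system with a recursively enumerable set of theorems, whose language may have additional operations on terms. Assume that $\mathsf S$ is sound in the following sense: if it proves $F\to[t]_{\mathsf C}G$ for formulae $F,G$ of $\mathsf L_X$, then in every model meeting $\mathcal{CS}$, the formula $G$ is true at all $R_{\mathsf C}$-successors of worlds satisfying $F$. Then there is an $e$ such that $A_e\rhd_\omega B$, but $\mathsf S$ proves $A_e\to[t]_{\mathsf C}B$ for no term $t$.*

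*Proof.* The indices $e$ for which $\mathsf S$ proves such a formula form a recursively enumerable set. By Lemma 16, it is contained in $\{e:W_e\text{ is infinite}\}$. The latter set is not recursively enumerable, so the inclusion is proper. ∎

## 7 Conclusions

The analysis of coordinated attack in [BKS10] distinguishes two reasons why common knowledge may fail: the fact is false at a reachable world, or evidence is missing. For $\mathsf{LP}^{\mathsf C}_h$ with an appropriate constant specification, we have shown that whenever a single hypothesis yields no common knowledge term, there is a countermodel of the first kind, with a path of at most exponential length. Without reflexivity, the shortest such path can have length $2^{\Omega(n^2)}$. With negative introspection and a specification that is also schematic, there may be no such countermodel at all, and no sound effective system supplies all the missing terms.

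Our counterexample needs a constant that evidences infinitely many axioms. Is the $\omega$-rule admissible with negative introspection if the specification is appropriate but each constant evidences only finitely many axioms? We have also not treated the explicit axioms for consistency and symmetry. Which of the three behaviors in Fig. 1 do they produce?

## References

[AJ05] L. Alberucci and G. Jäger. About cut elimination for logics of common knowledge. *Annals of Pure and Applied Logic* 133:73–99, 2005.

[Art01] S. Artemov. Explicit provability and constructive semantics. *Bulletin of Symbolic Logic* 7(1):1–36, 2001.

[BKS10] S. Bucheli, R. Kuznets, and T. Studer. Explicit evidence systems with common knowledge. arXiv:1005.0484, 2010. Journal version: Justifications for common knowledge. *Journal of Applied Non-Classical Logics* 21(1):35–60, 2011.

[BKS13] S. Bucheli, R. Kuznets, and T. Studer. Decidability for justification logics revisited. In *Logic, Language, and Computation (TbiLLC 2011)*. Springer, 2013.

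[Fit05] M. Fitting. The logic of proofs, semantically. *Annals of Pure and Applied Logic* 132(1):1–25, 2005.

[HM92] J. Y. Halpern and Y. Moses. A guide to completeness and complexity for modal logics of knowledge and belief. *Artificial Intelligence* 54:319–379, 1992.

[JKS07] G. Jäger, M. Kretz, and T. Studer. Cut-free common knowledge. *Journal of Applied Logic* 5(4):681–689, 2007.

[Min67] M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[Mkr97] A. Mkrtychev. Models for the logic of proofs. In *Logical Foundations of Computer Science*, LNCS 1234. Springer, 1997.

[Pac05] E. Pacuit. A note on some explicit modal logics. In *Proceedings of the 5th Panhellenic Logic Symposium*, 2005.

[Rub06] N. Rubtsova. On realization of S5-modality by evidence terms. *Journal of Logic and Computation* 16(5):671–684, 2006.

[Sha24] D. Shamkanov. A realization theorem for the modal logic of transitive closure $\mathsf K^+$. arXiv:2402.04027, 2024.

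[Soa87] R. I. Soare. *Recursively Enumerable Sets and Degrees*. Springer, 1987.

[Stu13] T. Studer. Decidability for some justification logics with negative introspection. *Journal of Symbolic Logic* 78(2):388–402, 2013.
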